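# Smoothing by obstacles: $C^{1,1}$ approximation without spurious strict local extrema under any linear perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract** Jongen and Stein proved that mollification reproduces the Karush–Kuhn–Tucker points of a regular, nondegenerate nonlinear program if the smoothing parameter is small. We show that a different smoothing excludes spurious local minimizers and maximizers without any of these assumptions. Let $f$ be continuous on an arbitrary compact set $M\subset\mathbb R^n$, or uniformly continuous on $M=\mathbb R^n$. For each $\varepsilon>0$ we construct one function $u$ on $\mathbb R^n$, with Lipschitz gradient, which tends to $f$ uniformly on $M$ for $\varepsilon\to0$ and has the following property for *every* vector $p$. If $x$ is a local minimizer (maximizer) of $u-p^\top(\cdot)$, and this function is not constant near $x$, then $x-\varepsilon p$ (respectively $x+\varepsilon p$) is a local minimizer (maximizer) of $f-p^\top(\cdot)$ on $M$. Conversely, each strict local extremum in the interior of $M$ is reproduced for small $\varepsilon$. We also obtain $C^\infty$ approximations on balls. For them the correspondence holds approximately for all $p$, and injectively outside a set of $p$ of arbitrarily small measure. For coercive unconstrained problems in the plane and almost all $p$, the number of saddle points is controlled as well.

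**Keywords** Global optimization · Smoothing · Spurious local minimizer · Obstacle problem · Morse index

**AMS subject classifications** 90C26 · 90C31 · 49J52 · 35R35

## 1 Introduction

This article concerns the family of optimization problems

$$P(p):\qquad \min_x\ \text{ or }\ \max_x\quad f(x)-p^\top x\quad\text{subject to}\quad x\in M,$$

with parameter $p\in\mathbb R^n$. Either $M\subset\mathbb R^n$ is compact and $f$ is continuous, or $M=\mathbb R^n$ and $f$ is uniformly continuous. We assume neither differentiability nor a constraint qualification.

In [12, 13] Jongen and Stein replace the constraints of a finite or semi-infinite program by one mollified constraint. They assume a compact feasible set, the Mangasarian–Fromovitz condition, and nondegeneracy of all Karush–Kuhn–Tucker (KKT) points. For small smoothing parameters, the KKT points of the two problems then correspond to each other, together with their Morse indices. Their purpose is global optimization along the min-max digraph, whose nodes are the local minimizers *and* the local maximizers. A smoothing for this purpose should create no nodes of either kind.

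In [13] the admissible size of the smoothing parameter depends on the objective. Degenerate points are not covered, although they typically appear as $p$ varies. Recent correspondence results also assume nondegeneracy [14], or they follow individual branches of minimizers [11]. We ask whether there is a smoothing which creates no local extrema for any problem, at any value of the smoothing parameter, and for all $p$ at once.

For $n=1$ a classical result points in this direction: Gaussian convolution does not increase the number of sign changes of $f'-p$ [18]. For $n\ge2$ it can create local extrema [16]. The Moreau envelope and the Lasry–Lions regularization [1, 15] control one kind of extrema, but not the other. Example 3.13 gives a piecewise linear function with no local extremum, for which the standard mollifier creates a minimizer and the Lasry–Lions regularization creates a maximizer.

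Theorem 3.2 gives a positive answer in all dimensions, up to flat pieces which can occur for countably many $p$. The idea is to raise the lower Moreau envelope of $f$ and to lower the upper one until they have changed places. We then solve the two-obstacle problem for the Laplacian between them. The solution is superharmonic away from the upper obstacle, and so are all its linear perturbations. Hence their minimizers lie on that obstacle, where they can be traced back to $f$. Maximizers lie on the other obstacle.

The ingredients have predecessors. In one dimension the two-obstacle problem yields the taut string, which has the fewest local extrema in its tube [5]; see [9] for tube methods in higher dimensions. Ilmanen [10] inserts a $C^{1,1}$ function between a semiconvex and a semiconcave function. Gigli and Mosconi [7] solve obstacle problems between inf- and sup-convolutions to obtain functions with bounded Laplacian. Extrema of a single function on a surface can be removed optimally [2], and planar monotone Sobolev functions have smooth monotone approximations [17]. The last two results do not concern linear perturbations. To our knowledge, simultaneous control of minimizers and maximizers for all $p$ is new for $n\geq 2$.

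Our results have three limitations. We replace the whole problem by an unconstrained one, and local extrema on the boundary of $M$ may disappear. This cannot be avoided (Example 3.15), although Corollary 3.5 retains the strict minimizers of a Lipschitz objective if maximizers are of no interest. Next, for $n\ge3$ we say nothing about the Morse indices $1,\dots,n-1$. Finally, the construction is nonlocal, and we make no claim about its computational cost.

## 2 Preliminaries

### 2.1 Local extrema

For a function $w$ and $p\in\mathbb R^n$ we put $w_p(x)=w(x)-p^\top x$. We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for open balls, and $t_\pm=\max\{\pm t,0\}$. A function is *coercive* if it tends to $+\infty$ for $\|x\|\to\infty$. A local minimizer $x$ of $w$ is *strong* if $w(x')\ge w(x)+c\|x'-x\|^2$ holds for some $c>0$ and all feasible $x'$ near $x$.

A local minimizer of a function on an open set is called *proper* if the function is not constant on any neighborhood of it. The same terms apply to maximizers. Strict local extrema are proper. If $w$ is continuous and its set of global minimizers has a boundary point in the domain, then this point is a proper minimizer. Moreover, $w_p$ can have an improper local extremum only if $w$ is affine with gradient $p$ on some open set. This happens for at most countably many $p$.

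Let $w\in C^{1,1}$, that is, let $\nabla w$ be Lipschitz. Then $\nabla w$ is differentiable almost everywhere (a.e.), and at such points $w$ has a second order Taylor expansion. A critical point $x$ is *nondegenerate* if $D^2w(x)$ exists and is nonsingular. Its *Morse index* is the number of negative eigenvalues of this matrix. For measurable $E$ the area formula [6] states

$$\int_E|\det D^2w(x)|\,dx=\int_{\mathbb R^n}\#\{x\in E\mid \nabla w(x)=p\}\,dp. \tag{2.1}$$

In particular, for almost every $p$ all critical points of $w_p$ are nondegenerate.

### 2.2 Elliptic equations

We use the following facts from [8, Chaps. 3, 6, 9]. Here $B$ is an open ball, $n<q<\infty$, and $A$ is a symmetric matrix field with eigenvalues in $[\theta,\Theta]\subset(0,\infty)$.

**(E1)** If $w$ and its distributional Laplacian are bounded on $B(x,2r)$, then
$$\|w\|_{W^{2,q}(B(x,r))}\le C(n,q,r)\,(\|w\|_\infty+\|\Delta w\|_\infty).$$
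The embedding $W^{2,q}(B)\subset C^1(\overline B)$ is compact.

**(E2)** A $C^2$ function with $\operatorname{tr}(AD^2w)\le0$ has no proper local minimizer (strong maximum principle). The same holds for continuous superharmonic functions.

**(E3)** If $z\in W^{2,n}_{\rm loc}(B)\cap C(\overline B)$ vanishes on $\partial B$, and $b$ is a bounded vector field, then
$$\sup_B|z|\le C\,\|\operatorname{tr}(AD^2z)+b^\top\nabla z\|_{L^n(B)}.$$
The constant depends only on $B,\theta,\Theta$ and a bound for $b$ (Aleksandrov's estimate).

**(E4)** Let $A$ be smooth on $\overline B$. For $g\in L^q(B)$ the equation $\operatorname{tr}(AD^2z)=g$ has a unique solution $z\in W^{2,q}(B)$ with zero boundary values. It depends continuously on $g$, and $g\in W^{k,q}(B)$ implies $z\in W^{k+2,q}(B)$. For $g=0$ and continuous boundary values there is a solution in $C^\infty(B)\cap C(\overline B)$.

### 2.3 The two-obstacle problem

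The next lemma is classical; its bound on the Laplacian is the Lewy–Stampacchia inequality (cf. [7]). We include the short proof.

**Lemma 2.1** *Let $\underline\psi\le\overline\psi$ and $g$ be Lipschitz on $\overline B$, with $\underline\psi\le g\le\overline\psi$ on $\partial B$. For some $K>0$ let $\Delta\overline\psi\le K$ and $\Delta\underline\psi\ge-K$ hold in the sense of distributions. Then there is a continuous function $w\in g+H^1_0(B)$ with*

$$\begin{gathered}\underline\psi\le w\le\overline\psi,\qquad|\Delta w|\le K,\\ \Delta w\ge0\ \text{ on }\{w>\underline\psi\},\qquad \Delta w\le0\ \text{ on }\{w<\overline\psi\}.\end{gathered}\tag{2.2}$$

*Proof* Let $w_k$ minimize the convex functional
$$\int_B\|\nabla w\|^2+k(w-\overline\psi)_+^2+k(\underline\psi-w)_+^2$$
on $g+H_0^1(B)$. Then $\Delta w_k=k(w_k-\overline\psi)_+-k(\underline\psi-w_k)_+$. The function $z=(w_k-\overline\psi-K/k)_+$ belongs to $H^1_0(B)$, and $\Delta w_k\geq K$ holds where $z>0$. Hence
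$$\int_B\|\nabla z\|^2=\int_B\nabla(w_k-\overline\psi)^\top\nabla z\le-K\int_Bz+K\int_Bz=0.$$
This shows $w_k\le\overline\psi+K/k$, and $w_k\ge\underline\psi-K/k$ follows in the same way. Consequently $|\Delta w_k|\le K$, and $(w_k)$ is bounded in $H^1(B)$. By (E1), a subsequence converges locally uniformly and weakly in $H^1(B)$ to some $w$. On a compact subset of $\{w>\underline\psi\}$ we eventually have $w_k>\underline\psi$, and thus $\Delta w_k\ge0$. The set $\{w<\overline\psi\}$ is treated alike. □

## 3 The smoothing approach

### 3.1 Main results

**Assumption 3.1** *One of the following cases holds.*

*(A) $M$ is nonempty and compact, and $f:M\to\mathbb R$ is continuous.*

*(B) $M=\mathbb R^n$, and $f$ is uniformly continuous.*

The approximation error is governed by
$$\omega(\varepsilon)=\sup_{y,z\in M}\Big(f(z)-f(y)-\frac{\|z-y\|^2}{4\varepsilon}\Big).$$
In both cases, for each $\alpha>0$ there is some $C$ with $|f(z)-f(y)|\le\alpha+C\|z-y\|$ on $M$. It follows that $0\le\omega(\varepsilon)\le\alpha+C^2\varepsilon$. Thus $\omega(\varepsilon)$ is finite and tends to zero with $\varepsilon$. If $f$ has Lipschitz constant $L$, then $\omega(\varepsilon)\le L^2\varepsilon$.

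**Theorem 3.2** *Under Assumption 3.1 let $\varepsilon>0$ and $\delta>\omega(\varepsilon)/2$. There is a function $u\in C^{1,1}(\mathbb R^n)$ with the following properties.*

*(a) We have $|u-f|\le\delta$ on $M$, and $\nabla u$ has Lipschitz constant $n/\varepsilon$. In case (B), every Lipschitz constant of $f$ is one of $u$.*

*(b) For every $p\in\mathbb R^n$ and every proper local minimizer $x$ of $u_p$, the point $y=x-\varepsilon p$ lies in $M$, and*
$$f_p(y+d)-f_p(y)\ \ge\ u_p(x+d)-u_p(x)\quad\text{for all $d$ with } y+d\in M. \tag{3.1}$$
*In particular, $y$ is a local minimizer of $P(p)$. It is strict, strong or global whenever $x$ is.*

*(c) The same holds for proper local maximizers, with $y=x+\varepsilon p$ and the reverse inequality in (3.1).*

Since translations are injective, $u_p$ never has more strict local minimizers, or more strict local maximizers, than $P(p)$. For $p=0$ the extrema do not move at all. The next theorem identifies extrema which are sure to survive.

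**Theorem 3.3** *The function $u$ in Theorem 3.2 can be chosen such that the following statements, and their counterparts for maximizers, hold as well.*

*(a) Let $y$ be the unique minimizer of $f_p$ on a closed ball $D\subset M$, and let $f_p>f_p(y)+2\delta+\varepsilon\|p\|^2$ on $\partial D$. Then $y+\varepsilon p$ is a strict local minimizer of $u_p$.*

*(b) In case (A) let $p=0$ and $\max f-\min f>2\delta$. In case (B) let $f_p$ be coercive. Then $u_p$ has a proper global minimizer $x$, and $x-\varepsilon p$ is a global minimizer of $P(p)$.*

Theorem 3.2 becomes false with $C^2$ in place of $C^{1,1}$ (Example 3.14). A weaker correspondence can be achieved in $C^\infty$.

**Theorem 3.4** *Under Assumption 3.1 let $B$ be an open ball and $\alpha>0$. There are a function $v\in C^\infty(\overline B)$ with $|v-f|<\alpha$ on $M\cap B$, and a set $Z\subset\mathbb R^n$ of Lebesgue measure less than $\alpha$, such that the following statements and their counterparts for maximizers hold.*

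*(a) For every $p\in\mathbb R^n$ and every proper local minimizer $x\in B$ of $v_p$, there are a vector $p'$ and a strong local minimizer $y$ of $P(p')$ with $\|p'-p\|<\alpha$ and $\|y-x\|<\alpha$.*

*(b) For $p\notin Z$ all critical points of $v_p$ in $B$ are nondegenerate. Moreover, there is an injective map from the local minimizers of $v_p$ in $B$ to the strong local minimizers of $P(p)$ which moves each point by less than $\alpha$.*

If only minimizers matter, then the strict ones on the boundary of $M$ can be retained too.

**Corollary 3.5** *In case (A) let $f$ have Lipschitz constant $L$, and let $\rho>L$. For each $\varepsilon>0$ there is some $u^\varepsilon\in C^{1,1}(\mathbb R^n)$, with $|u^\varepsilon-f|\le\rho^2\varepsilon$ on $M$, such that the following holds for all $\|p\|<\rho$. The map $x\mapsto x-\varepsilon p$ sends proper local minimizers of $u^\varepsilon_p$ to local minimizers of $P(p)$. Each strict local minimizer of $P(p)$ is attained in this way for all sufficiently small $\varepsilon$. If $P(p)$ has finitely many local minimizers, the map is a bijection for all sufficiently small $\varepsilon$.*

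In the plane all Morse indices are controlled.

**Corollary 3.6** *In case (B) let $n=2$, and let $u$ be as in Theorem 3.2. For almost every $p$ all critical points of $u_p$ are nondegenerate, and the following holds. If $f_p$ is coercive and has $a_0<\infty$ strict local minimizers and $a_2<\infty$ strict local maximizers, then $u_p$ has at most $a_0$, $a_0+a_2-1$ and $a_2$ critical points of Morse index $0$, $1$ and $2$, respectively.*

Note that $a_0+a_2-1$ is exactly the number of saddle points of a coercive Morse function on the plane with $a_0$ minimizers and $a_2$ maximizers.

The construction also has a consequence for elliptic equations. Let $\mathcal P^-(H)$ and $\mathcal P^+(H)$ be the minimum and the maximum of $\operatorname{tr}(AH)$ over all symmetric $A$ with eigenvalues in $[\theta,\Theta]$. A continuous function belongs to the *Pucci class* [4] if $\mathcal P^-(H)\le0$ (respectively $\mathcal P^+(H)\ge0$) whenever a quadratic polynomial with Hessian $H$ touches it locally from below (above).

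**Corollary 3.7** *Let $f$ belong to the Pucci class on an open set containing the closed ball $\overline B$. Then $f$ is a uniform limit on $B$ of smooth solutions of equations $\operatorname{tr}(A_kD^2v)=0$, where the $A_k$ are smooth and have eigenvalues in $[\theta,\Theta]$. For $n=2$ we have $f\in C^{1,\gamma}_{\rm loc}(B)$, with $\gamma>0$ depending only on $\Theta/\theta$.*

Theorems 3.2 and 3.3 are proved in Sects. 3.2–3.4, Theorem 3.4 in Sect. 3.5, and the corollaries in Sect. 3.6. Statements about maximizers follow by changing the signs of all functions and of $p$.

### 3.2 The construction

For $x\in\mathbb R^n$ define
$$\overline\psi(x)=\min_{y\in M}\Big(f(y)+\frac{\|x-y\|^2}{2\varepsilon}\Big)+\delta,\qquad \underline\psi(x)=\max_{z\in M}\Big(f(z)-\frac{\|x-z\|^2}{2\varepsilon}\Big)-\delta. \tag{3.2}$$
The extrema are attained because $f$ grows at most linearly. From $\|z-y\|^2\le2\|x-y\|^2+2\|x-z\|^2$ we obtain
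$$\overline\psi-\underline\psi\ \ge\ 2\delta-\omega(\varepsilon)>0.$$
The function $\overline\psi-\|\cdot\|^2/(2\varepsilon)$ is concave, and $\underline\psi+\|\cdot\|^2/(2\varepsilon)$ is convex. Hence the obstacles satisfy the assumptions of Lemma 2.1 on every ball, with
$$K=n/\varepsilon .$$

**Lemma 3.8** *There is a function $u\in W^{2,q}_{\rm loc}(\mathbb R^n)$ which satisfies (2.2) on $\mathbb R^n$ and has the following properties.*

*(a) We have $|u-f|\le\delta$ on $M$.*

*(b) Both $\|\nabla u(x)\|$ and $\|D^2u\|_{L^2(B(x,1))}$ are bounded independently of $x$.*

*(c) In case (A) we have $\min f\le u\le\max f$. If in addition $\max f-\min f>2\delta$, then $u$ is not constant and attains its infimum and its supremum.*

*Proof* Let $w_j$ be given by Lemma 2.1 on $B(0,j)$. In case (B) we use the boundary values $g=\underline\psi$. In case (A) we use the constant $g=\ell:=(\min f+\max f)/2$. This is admissible for large $j$, since $\overline\psi>\max f$ and $\underline\psi<\min f$ hold outside some closed ball $B_0\supset M$.

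By (E1), a subsequence of $(w_j)$ converges locally uniformly to some $u\in W^{2,q}_{\rm loc}$. Conditions (2.2) pass to the limit as in the proof of Lemma 2.1. Part (a) follows by inserting $y=z=x$ in (3.2).

For part (c), note that $\underline\psi<\max f$, so that $\Delta w_j\ge0$ on $\{w_j>\max f\}$. Testing with $(w_j-\max f)_+\in H_0^1$ gives $w_j\le\max f$. Likewise $w_j\ge\min f$. Therefore $w_j$ is harmonic outside $B_0$, and the weak maximum principle yields $w_j\ge\min\{\ell,\min_{B_0}w_j\}$. These inequalities carry over to $u$. If $\max f-\min f>2\delta$, then $\min_{B_0}u<\ell$ by part (a), so that $u$ attains its infimum in $B_0$. Similarly it attains its supremum, which exceeds $\ell$.

In both cases the oscillation of $u$ on $B(x,2)$ is now bounded independently of $x$. Part (b) follows from (E1), applied to $u-u(x)$ with $q\geq2$. □

From now on $u$ denotes this function. Its contact sets
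$$\overline C=\{u=\overline\psi\},\qquad\underline C=\{u=\underline\psi\}$$
are closed and disjoint. The function $u$ is superharmonic outside $\overline C$ and subharmonic outside $\underline C$.

### 3.3 The correspondence of local extrema

Put $r(\varepsilon)=\sqrt{2\varepsilon(\max f-\min f)}$ in case (A), and $r(\varepsilon)=2\sqrt{\varepsilon\,\omega(\varepsilon)}$ in case (B). In both cases $r(\varepsilon)$ tends to zero with $\varepsilon$.

**Lemma 3.9** *For $x\in\overline C$ the point $y=x-\varepsilon\nabla u(x)$ lies in $M$, and we have $\|x-y\|\le r(\varepsilon)$ as well as*
$$u(x)=f(y)+\frac{\|x-y\|^2}{2\varepsilon}+\delta, \tag{3.3}$$
$$u(x+d)-u(x)\le f(y+d)-f(y)\quad\text{for all $d$ with }y+d\in M. \tag{3.4}$$

*Proof* Let $y\in M$ be any point at which the minimum defining $\overline\psi(x)$ is attained. Then (3.3) holds. For all $d$ we have
$$u(x+d)\le\overline\psi(x+d)\le f(y)+\frac{\|x+d-y\|^2}{2\varepsilon}+\delta,$$
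with equality at $d=0$. Differentiation gives $\nabla u(x)=(x-y)/\varepsilon$, so that $y$ is the point in the assertion. Estimating $\overline\psi(x+d)$ with the point $y+d$ instead gives
$$u(x+d)\le f(y+d)+\frac{\|x-y\|^2}{2\varepsilon}+\delta .$$
Subtracting (3.3) yields (3.4).

In case (A), equation (3.3) and $u\le\max f$ give the bound on $\|x-y\|$. In case (B), equation (3.3) and $u\le f+\delta$ give
$$\frac{\|x-y\|^2}{2\varepsilon}\le f(x)-f(y)\le\omega(\varepsilon)+\frac{\|x-y\|^2}{4\varepsilon},$$
and the bound follows again. □

*Proof of Theorem 3.2(b), (c)* The function $u_p$ has the same Laplacian as $u$, so it is superharmonic outside $\overline C$. By (E2), every proper local minimizer $x$ of $u_p$ lies in $\overline C$. Since $\nabla u(x)=p$, Lemma 3.9 applies with $y=x-\varepsilon p$. Subtracting $p^\top d$ from both sides of (3.4) gives (3.1). □

*Proof of Theorem 3.3* Consider
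$$\tilde u(z)=u_p(z+\varepsilon p)-\delta+\tfrac\varepsilon2\|p\|^2 .$$
For $z\in M$ we estimate both obstacles at $z+\varepsilon p$ by inserting the point $z$ in (3.2). This gives
$$f_p-2\delta-\varepsilon\|p\|^2\ \le\ \tilde u\ \le\ f_p\quad\text{on }M. \tag{3.5}$$
By (3.3), we have $\tilde u(z)=f_p(z)$ at each proper local minimizer $z$ of $\tilde u$.

In part (a), let $S$ be the set of minimizers of $\tilde u$ on $D$. By (3.5) it is a compact subset of the interior of $D$. Each $z\in\partial S$ is a proper local minimizer of $\tilde u$, so that
$$f_p(z)=\tilde u(z)\le\tilde u(y)\le f_p(y).$$
Uniqueness of $y$ implies $\partial S=\{y\}$, and hence $S=\{y\}$. This proves part (a).

In part (b), the function $u_p$ is not constant and attains its infimum. In case (A) this is Lemma 3.8(c), and in case (B) it holds because $u_p$ is coercive. Any boundary point of the set of global minimizers is proper, and Theorem 3.2(b) applies to it. □

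### 3.4 Bounds for the gradient and the Hessian

For regular obstacles, $C^{1,1}$ regularity of solutions is classical [3]. We give a direct argument which covers our obstacles and yields the constant $n/\varepsilon$. We repeatedly use that a continuous nonnegative function is subharmonic if it is subharmonic on the set where it is positive.

**Lemma 3.10** *Let $g\in L^\infty(\mathbb R^n)$ and $a\in\mathbb R$, and let $(g-a)_+$ be subharmonic in the sense of distributions. Suppose that for each $x$ the mean values of $g$ over $B(x,R)$ have upper limit at most $a$ for $R\to\infty$. Then $g\le a$ a.e.*

*Proof* Put $s=(g-a)_+$, and assume $\sigma=\operatorname{ess\,sup}s>0$. Since $g$ is bounded, there is some $C\geq1$ with $a+\sigma-g\le C(\sigma-s)$ a.e. Take mean values over $B(x,R)$, where $x$ is a Lebesgue point of $s$. The mean value of $s$ is at least $s(x)$. For $R\to\infty$ we obtain $\sigma\le C(\sigma-s(x))$. This fails if $s(x)$ is close to $\sigma$. □

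*Proof of Theorem 3.2(a)* Let $e_1,\dots,e_n$ be any orthonormal basis, and write $u_{jj}$ for the second derivative in direction $e_j$. The quotients
$$Q_j^t(x)=t^{-2}\big(u(x+te_j)+u(x-te_j)-2u(x)\big)$$
converge to $u_{jj}$ in $L^2_{\rm loc}$ for $t\to0$. Since $u$ touches $\overline\psi$ from below on $\overline C$, and $\underline\psi$ from above on $\underline C$, we have
$$Q_j^t\le1/\varepsilon\ \text{ on }\overline C,\qquad Q_j^t\ge-1/\varepsilon\ \text{ on }\underline C. \tag{3.6}$$
Thus, a.e. on $\overline C$, the eigenvalues of $D^2u$ are at most $1/\varepsilon$. Their sum is nonnegative, so they lie in $[-K,K]$. By symmetry they also lie in $[-K,K]$ a.e. on $\underline C$.

We claim that $s=(u_{11}-K)_+$ is subharmonic on $\mathbb R^n$.

First let $V$ be a bounded open set whose closure misses $\underline C$. For small $t$ the functions $u(\cdot\pm te_1)$ are subharmonic on $V$. By (3.6), $u$ is harmonic near each point of $V$ with $Q_1^t>K$. Hence $(Q_1^t-K)_+$ is subharmonic on $V$, and so is its limit $s$.

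Now let the closure of $V$ miss $\overline C$. For small $t$ the functions $-u(\cdot\pm te_j)$ are subharmonic on $V$. By (3.6), $u$ is harmonic near each point of $V$ with $-\sum_{j\ge2}Q_j^t>K$. As before, it follows that
$$\Big(-\sum_{j\ge2}u_{jj}-K\Big)_+$$
is subharmonic on $V$. This function equals $s$ on $V\setminus\underline C$, where $u$ is harmonic, and both functions vanish a.e. on $\underline C$. As the contact sets are disjoint, the two kinds of sets $V$ cover $\mathbb R^n$. This proves the claim.

By the mean value inequality and Lemma 3.8(b), $s$ is bounded independently of $e_1$. Together with $|\Delta u|\le K$ this shows $D^2u\in L^\infty$. Since $\nabla u$ is bounded, the divergence theorem shows that the mean values of $u_{11}$ over $B(x,R)$ tend to zero. Lemma 3.10 gives $u_{11}\le K$, and symmetry gives $u_{11}\ge-K$. As $e_1$ was arbitrary, $\nabla u$ has Lipschitz constant $K=n/\varepsilon$.

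Finally, in case (B) let $f$ have Lipschitz constant $L$. Then so do both obstacles, and hence $\|\nabla u\|\le L$ on the contact sets. For a unit vector $e$, the function $(\partial_eu-L)_+$ is therefore harmonic where it is positive, and thus subharmonic. By $|u-f|\le\delta$, the mean values of $\partial_eu$ and $\partial_ef$ over $B(x,R)$ differ by $O(1/R)$. Lemma 3.10 yields $\partial_eu\le L$. □

### 3.5 The passage to $C^\infty$

Mollifying $u$ could create new extrema. Instead we mollify the coefficients of an elliptic equation. For an open ball $B$ put
$$E=\{x\in B\mid D^2u(x)\text{ exists and is positive definite}\}.$$

**Proposition 3.11** *For each $\beta>0$ there is some $v\in C^\infty(\overline B)$ with $|v-u|<\beta$ on $B$, such that the following statements hold for $(u,v)$, and correspondingly for $(-u,-v)$.*

*(a) If $x\in B$ is a proper local minimizer of some $v_p$, then there is a point $x'\in E$ with $\|x'-x\|<\beta$ and $\|\nabla u(x')-p\|<\beta$.*

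*(b) With $F=\{x\in B\mid D^2v(x)\text{ is positive semi-definite}\}$ we have*
$$\int_F\det D^2v<\int_E\det D^2u+\beta .$$

*Proof* We may assume $B=B(0,R)$. Fix $c>0$ with $c(R+1)^2<\beta$.

*Step 1: A second obstacle problem.* Apply Lemma 2.1 on $B(0,R+1)$ to the obstacles $u\pm c((R+1)^2-\|x\|^2)$, with boundary values $u$. Call the solution $w$. Then $|w-u|\le c(R+1)^2$. Let $C^+$ and $C^-$ be its upper and lower contact sets in $B$. On $C^+$ we have $\nabla w=\nabla u-2cx$. The derivative of a Sobolev function vanishes a.e. on its zero set, so that
$$D^2w=D^2u-2cI\quad\text{and}\quad\Delta w\ge0\qquad\text{a.e. on }C^+.$$

*Step 2: An equation for $w$.* We define a matrix field $A$ and put $h=\operatorname{tr}(AD^2w)$ on $B$. Outside $C^+\cup C^-$ let $A=I$, so that $h=0$ there.

At almost every point of $C^+$ let $s_1,\dots,s_n$ be the eigenvalues of $D^2u$. Let $A_0$ have the same eigenvectors, with eigenvalues $1/\max\{s_i,c/n\}$. Then
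$$\operatorname{tr}(A_0D^2w)=\sum_{i=1}^n\frac{s_i-2c}{\max\{s_i,c/n\}}. \tag{3.7}$$
Each summand is less than $1$, and it is at most $1-2n$ if $s_i\le c/n$. Hence (3.7) can be positive only if all $s_i$ exceed $c/n$, in which case $A_0=(D^2u)^{-1}$.

Where (3.7) is positive, put $A=A_0$. On the rest of $C^+$ put $A=(1-t)I+tA_0$, with the smallest $t\in[0,1]$ for which $\operatorname{tr}(AD^2w)=0$. Such a $t$ exists because $\Delta w\ge0$. On $C^-$ use the same construction for $-u$ and $-w$, which gives $h\le0$ there. On the exceptional null set and outside $B$, put $A=I$ and $h=0$.

The field $A$ is measurable, and its eigenvalues lie in a compact subinterval of $(0,\infty)$. Moreover, $|h|\le n$ and
$$h(x)>0\quad\Longrightarrow\quad x\in E\cap C^+\ \text{ and }\ A(x)=D^2u(x)^{-1}. \tag{3.8}$$

*Step 3: Definition of $v$.* Let $A_k$, $w_k$ and $h_k^\pm$ be the standard mollifications of $A$, $w$ and $h_\pm$ with radius $1/k$, $k\geq2$. Put $h_k=h_k^+-h_k^-$. Then $A_k\to A$ and $h_k^\pm\to h_\pm$ boundedly and a.e., and the $A_k$ satisfy the same eigenvalue bounds as $A$. Also $w_k\to w$ in $W^{2,n}(B)$ and in $C^1(\overline B)$. It follows that
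$$g_k:=h_k-\operatorname{tr}(A_kD^2w_k)\to0\quad\text{in }L^n(B).$$

Choose a smooth function $\chi:\mathbb R^n\to[0,1]$ with $\chi(0)=1$ and support in $B(0,c)$. Consider the problem
$$\operatorname{tr}\big(A_kD^2(w_k+z)\big)=h_k\,\chi(\nabla z)\ \text{ in }B,\qquad z=0\ \text{ on }\partial B. \tag{3.9}$$
The factor $\chi$ will serve to locate $p$ in part (a). If $\nabla z$ on the right is replaced by $\nabla\zeta$, then (E4) defines a continuous map $\zeta\mapsto z$ from $C^1(\overline B)$ to itself. Its range is bounded in $W^{2,q}(B)$, and hence relatively compact. Schauder's fixed point theorem gives a solution $z_k$ of (3.9). Repeated use of (E4) shows $z_k\in C^\infty(\overline B)$.

We may write $h_k(1-\chi(\nabla z_k))=b_k^\top\nabla z_k$ with $\|b_k\|\le n\sup\|\nabla\chi\|$. Then (3.9) becomes
$$\operatorname{tr}(A_kD^2z_k)+b_k^\top\nabla z_k=g_k,$$
and (E3) yields $z_k\to0$ uniformly. We put $v=w_k+z_k$ with large $k$. Then $|v-u|<\beta$ and
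$$\operatorname{tr}(A_kD^2v)\le h_k^+\,\chi(\nabla z_k). \tag{3.10}$$

*Step 4: The two assertions.* Let $x\in B$ be a proper local minimizer of $v_p$. By (E2), the right hand side of (3.10) cannot vanish on a neighborhood of $x$. Hence $\|\nabla z_k(x)\|\le c$, and there is a point $x'$ with $h(x')>0$ and $\|x'-x\|\le2/k$. By (3.8) we have $x'\in E\cap C^+$. From $p=\nabla v(x)$ we obtain
$$\|p-\nabla u(x')\|\le c+\|\nabla w_k(x)-\nabla w(x')\|+2cR .$$
The middle term tends to zero uniformly, and $c+2cR<\beta$. This proves (a) for large $k$.

On $F$, the inequality of arithmetic and geometric means and (3.10) give
$$\det A_k\,\det D^2v\le\big(\operatorname{tr}(A_kD^2v)/n\big)^n\le(h_k^+/n)^n .$$
By dominated convergence, (3.8) and $h\le n$, it follows that
$$\int_F\det D^2v\le\int_B\frac{(h_k^+/n)^n}{\det A_k}\ \longrightarrow\ \int_B\frac{(h_+/n)^n}{\det A}\le\int_E\det D^2u .$$
This proves (b) for large $k$. The same arguments apply to $-v$, with $h_k^-$ in place of $h_k^+$. □

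For $m\in\mathbb N$ let $E_m$ be the set of all $x\in E$ with $\overline{B(x,2/m)}\subset B$ and
$$u(x+d)-u(x)-\nabla u(x)^\top d\ge\|d\|^2/m\quad\text{for }\|d\|\le2/m. \tag{3.11}$$
These sets are measurable and increase to $E$.

**Lemma 3.12** *Let $v$ be continuous with $|v-u|<1/(2m^3)$ on $B$, and let $p\in\mathbb R^n$. The balls $B(x,1/m)$ with $x\in E_m$ and $\nabla u(x)=p$ are pairwise disjoint, and each contains a local minimizer of $v_p$.*

*Proof* If two different centers had distance at most $2/m$, then by (3.11) the value of $u_p$ at each would exceed the value at the other. Hence the balls are disjoint. On $\partial B(x,1/m)$ we have $u_p\ge u_p(x)+1/m^3$, and thus $v_p>v_p(x)$. □

*Proof of Theorem 3.4* Choose $\varepsilon$ and $\delta$ in Theorem 3.2 with $\delta<\alpha/2$ and $r(\varepsilon)<\alpha/2$. Next choose $m>2/\alpha$ with
$$\int_{E\setminus E_m}\det D^2u<\alpha/4,$$
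and such that the corresponding inequality holds for $-u$. Take $v$ from Proposition 3.11 with $\beta<\min\{\alpha/4,1/(2m^3)\}$. Then $|v-f|<\alpha$ on $M\cap B$.

Each $x'\in E$ is a strong local minimizer of $u_{p'}$, where $p'=\nabla u(x')$. By Sect. 3.3, $x'-\varepsilon p'$ is a strong local minimizer of $P(p')$ at distance at most $r(\varepsilon)$ from $x'$. Hence part (a) follows from Proposition 3.11(a).

For part (b) put
$$N(p)=\#\{x\in F\mid\nabla v(x)=p\},\qquad N_m(p)=\#\{x\in E_m\mid\nabla u(x)=p\}.$$
Every local minimizer of $v_p$ in $B$ is counted by $N(p)$. By Lemma 3.12, $N_m$ is finite and $N\ge N_m$. Formula (2.1) and Proposition 3.11(b) give
$$\int_{\mathbb R^n}(N-N_m)\,dp<\alpha/2 .$$
Since both functions count points, $N=N_m$ holds outside a set of measure less than $\alpha/2$.

If $N(p)=N_m(p)$, then each ball from Lemma 3.12 contains exactly one local minimizer of $v_p$, and there are no others in $B$. We map the minimizer in $B(x,1/m)$ to $x-\varepsilon p$. This map is injective and moves points by less than $\alpha$. Finally, let $Z$ be the union of the set $\{N\ne N_m\}$, its counterpart for maximizers, and the null set of critical values of $\nabla v$. □

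### 3.6 Proofs of the corollaries

*Proof of Corollary 3.5* We use the exact penalty function
$$G(x)=\min_{y\in M}\big(f(y)+\rho\|x-y\|\big).$$
It has Lipschitz constant $\rho$ and equals $f$ on $M$. Let $\|p\|<\rho$, and let $y(x)$ be a point at which the minimum is attained. For $x\notin M$, moving from $x$ towards $y(x)$ decreases $G_p$. Hence all local minimizers of $G_p$ lie in $M$, and they are local minimizers of $P(p)$.

Conversely, let $\bar x$ be a strict local minimizer of $P(p)$. Comparing $y(x)$ with $\bar x$ in the definition of $G(x)$ gives $(\rho-L)\|y(x)-\bar x\|\le2\rho\|x-\bar x\|$. Moreover,
$$G_p(x)\ge f_p(y(x))+(\rho-\|p\|)\,\|x-y(x)\| .$$
Therefore $\bar x$ is a strict local minimizer of $G_p$.

Now apply Theorems 3.2 and 3.3(a) to $G$ in case (B), with $\delta=\rho^2\varepsilon$. For the last assertion, note that finitely many local minimizers are necessarily all strict. □

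*Proof of Corollary 3.6* By (2.1) we may assume that all critical points of $u_p$ are nondegenerate. They are then isolated, and those of index $0$ or $2$ are strict local extrema. Theorem 3.2 gives the bounds $a_0$ and $a_2$.

Let $t$ be a large regular value of the coercive function $u_p$. Then $S=\{u_p\le t\}$ is a nonempty compact set with $C^1$ boundary. Let $c_i$ be the number of critical points of index $i$ in $S$. Let $b_0\ge1$ be the number of components of $S$, and $b_1$ the number of bounded components of its complement. The local degree of $\nabla u_p$ at a nondegenerate critical point is the sign of $\det D^2u$. Hence the Poincaré–Hopf theorem gives
$$c_0-c_1+c_2=b_0-b_1 .$$
Each bounded component of the complement contains a local maximizer of $u_p$, so that $c_2+b_1\le a_2$. It follows that $c_1\le a_0+a_2-1$. Now let $t\to\infty$. □

*Proof of Corollary 3.7* Multiplying by a cutoff function, we may assume that $f$ is continuous on $\mathbb R^n$ with compact support, and that it belongs to the Pucci class near $\overline B$. Construct $u$ with small $\varepsilon$ and $\delta$. We claim
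$$\mathcal P^-(D^2u)\le0\le\mathcal P^+(D^2u)\quad\text{a.e. in }B. \tag{3.12}$$
Since $\mathcal P^-(H)\le\theta\operatorname{tr}H$, the first inequality holds a.e. outside $\overline C$. Let $x\in\overline C\cap B$ be a point where $D^2u$ exists. By (3.4), for each $\tau>0$ a quadratic polynomial with Hessian $D^2u(x)-\tau I$ touches $f$ locally from below, at a point within distance $r(\varepsilon)$ of $x$. Letting $\tau\to0$ gives $\mathcal P^-(D^2u(x))\le0$. The second inequality follows by symmetry.

By (3.12), convex combinations of the matrices attaining $\mathcal P^\pm(D^2u)$ yield a measurable field $A$, with eigenvalues in $[\theta,\Theta]$, such that $\operatorname{tr}(AD^2u)=0$ a.e. in $B$. Extend $A$ by $\theta I$, and let $A_k$ be its mollifications. By (E4), solve $\operatorname{tr}(A_kD^2v_k)=0$ with $v_k=u$ on $\partial B$. Then (E3) gives
$$\sup_B|v_k-u|\le C\,\|\operatorname{tr}((A-A_k)D^2u)\|_{L^n(B)}\to0 .$$
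As $\delta$ may be taken arbitrarily small, the first assertion follows.

For $n=2$, classical solutions of such equations satisfy interior $C^{1,\gamma}$ estimates which depend only on $\Theta/\theta$ and the supremum norm of the solution [8, Theorem 12.4]. These estimates pass to the limit $f$. □

### 3.7 Examples

**Example 3.13** (Mollifier and Lasry–Lions regularization) On $\mathbb R^2$ let
$$f(x)=3\min\{|x_1|,|x_2|\}-\max\{|x_1|,|x_2|\}.$$
This function has no local extremum. Indeed, it is strictly monotone along the ray through any point with $f(x)\ne0$, and it takes both signs near each of its zeros.

Let $\eta_\varepsilon$ be the standard mollifier, which we also regard as a function of the radius. The function $f^\varepsilon=\eta_\varepsilon*f$ is invariant under rotation by $\pi/2$. Hence its gradient vanishes at the origin, and its Hessian there is a multiple of $I$. In polar coordinates we compute
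$$\Delta f^\varepsilon(0)=\int_0^{2\pi}f(\cos t,\sin t)\,dt\int_0^\infty r\,(r\eta_\varepsilon')'\,dr=8(3-2\sqrt2)\int_0^\infty\eta_\varepsilon\,dr>0 .$$
Thus $f^\varepsilon$ has a nondegenerate local minimizer for every $\varepsilon>0$.

Next consider the Moreau envelope $\varphi(z)=\min_y(f(y)+\|z-y\|^2/(2\lambda))$. From $f(y)\ge-\|y\|$ we get $\varphi(0)\ge-\lambda/2$. If $z_2\ge|z_1|$ we insert $y=(0,z_2+\lambda)$, and the other cases are symmetric. This gives
$$\varphi(z)\le-\frac\lambda2-\max\{|z_1|,|z_2|\}+\frac{\|z\|^2}{2\lambda}.$$
For $0<\mu<\lambda$ and $|x_1|+|x_2|\le\mu$, the Lasry–Lions regularization therefore satisfies
$$\max_z\Big(\varphi(z)-\frac{\|x-z\|^2}{2\mu}\Big)=-\frac\lambda2-\frac{\|x\|^2}{2\mu}.$$
It has a nondegenerate local maximizer for all such $\lambda$ and $\mu$. In contrast, the function $u$ from Theorem 3.2 has no proper local extremum.

**Example 3.14** (Theorem 3.2 fails in $C^2$) Let $f(x)=\|x\|$ on $\mathbb R^n$, and let $u$ be any function with the properties in Theorem 3.2. For $\|p\|<1$ the coercive function $u_p$ has a proper minimizer, which must be $\varepsilon p$. Hence $\nabla u(x)=x/\varepsilon$ on $B(0,\varepsilon)$. In particular, the constant $n/\varepsilon$ cannot be replaced by one below $1/\varepsilon$.

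If $u$ were $C^2$, its Hessian would be positive definite near $\partial B(0,\varepsilon)$, and $\nabla u$ would be an open map there. Then $u_p$ would have a strict local minimizer for some $\|p\|>1$. However, $f_p$ has no local minimizer for such $p$.

**Example 3.15** (Boundary extrema may be lost) Let $M=[-2,-1]\cup[1,2]$, $f(x)=|x|$ and $p=0$. A continuous function on $\mathbb R$ which retains both strict local minimizers $\pm1$ has a proper local maximizer in $(-1,1)$, that is, outside $M$. Hence Theorem 3.3(a) cannot be extended to boundary points of $M$ without giving up Theorem 3.2(c).

## References

1. Attouch, H., Azé, D.: Approximation and regularization of arbitrary functions in Hilbert spaces by the Lasry–Lions method. Ann. Inst. H. Poincaré Anal. Non Linéaire **10**, 289–312 (1993)
2. Bauer, U., Lange, C., Wardetzky, M.: Optimal topological simplification of discrete functions on surfaces. Discrete Comput. Geom. **47**, 347–377 (2012)
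3. Brezis, H., Kinderlehrer, D.: The smoothness of solutions to nonlinear variational inequalities. Indiana Univ. Math. J. **23**, 831–844 (1974)
4. Caffarelli, L.A., Cabré, X.: Fully Nonlinear Elliptic Equations. American Mathematical Society, Providence (1995)
5. Davies, P.L., Kovac, A.: Local extremes, runs, strings and multiresolution. Ann. Statist. **29**, 1–65 (2001)
6. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
7. Gigli, N., Mosconi, S.: The abstract Lewy–Stampacchia inequality and applications. J. Math. Pures Appl. **104**, 258–275 (2015)
8. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer, Berlin (1983)
9. Hinterberger, W., Hintermüller, M., Kunisch, K., von Oehsen, M., Scherzer, O.: Tube methods for BV regularization. J. Math. Imaging Vis. **19**, 219–235 (2003)
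10. Ilmanen, T.: The level-set flow on a manifold. In: Proc. Sympos. Pure Math., vol. 54, Part 1, pp. 193–204. American Mathematical Society, Providence (1993)
11. Jo, H.: From nonsmooth minima to smooth branches via heat kernel regularization. arXiv:2604.05372 (2026)
12. Jongen, H.Th., Stein, O.: Smoothing by mollifiers. Part I: semi-infinite optimization. J. Glob. Optim. **41**, 319–334 (2008)
13. Jongen, H.Th., Stein, O.: Smoothing by mollifiers. Part II: nonlinear optimization. J. Glob. Optim. **41**, 335–350 (2008)
14. Lämmel, S., Shikhman, V.: Solving mathematical programs with complementarity constraints by disjunctive regularizations. arXiv:2605.29757 (2026)
15. Lasry, J.-M., Lions, P.-L.: A remark on regularization in Hilbert spaces. Israel J. Math. **55**, 257–266 (1986)
16. Lifshitz, L.M., Pizer, S.M.: A multiresolution hierarchical approach to image segmentation based on intensity extrema. IEEE Trans. Pattern Anal. Mach. Intell. **12**, 529–540 (1990)
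17. Ntalampekos, D.: Monotone Sobolev functions in planar domains: level sets and smooth approximation. Arch. Ration. Mech. Anal. **238**, 1199–1230 (2020)
18. Schoenberg, I.J.: On Pólya frequency functions II: variation-diminishing integral operators of the convolution type. Acta Sci. Math. (Szeged) **12**, 97–106 (1950)
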